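\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\cL}{\mathcal L}
\newcommand{\bX}{\mathbf X}
\newcommand{\hb}{\widehat\beta}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\So}{S^\circ}
\newcommand{\pr}{\mathsf P}
\newcommand{\Op}{O_{\mathbb P}}
\newcommand{\op}{o_{\mathbb P}}

\begin{document}
\title{Bayesian variable selection without mixing: Entropy contraction under sparse eigenvalue conditions and doubly robust inference on treatment effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
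Debiased Bayesian inference on the average treatment effect (ATE) can work from a single draw of each nuisance posterior. We study how well that draw can be computed under spike-and-slab priors. Consider a linear model with $n$ observations, $p$ covariates, sub-Gaussian errors, bounded signal-to-noise ratio, a cap on the model size, and sparse eigenvalue conditions on the design. We prove that, from every start, $O(p\log n)$ steps of the add--delete--swap sampler bring its Kullback--Leibler divergence from the posterior down to $O(R)+o(1)$. Here $R$ is the energy of the signal left after removing a sparse set of strong coefficients. No beta-min condition is needed. The prior must charge a sufficient multiple of $\log p$ per variable; for Gaussian errors and two-sided eigenvalue bounds, any multiple above one suffices. The order $R$ is optimal in the worst case: unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm attains a small multiple of $R$, even for well-specified, nearly orthogonal Gaussian designs. Nevertheless, one state of the chain attains the rate $s\log p/n$ for $s$-sparse signals, and the chain mixes in $O(p\log n)$ steps when all signals are strong. With a companion result for a Laplace-type logistic posterior, we obtain an efficient Bernstein--von Mises theorem for the ATE from draws computed in polynomial time, under sparse nuisance models and the usual product sparsity condition.
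\end{abstract}

\section{Introduction}

Estimating a treatment effect from observational data often requires adjusting for more covariates than there are subjects. Spike-and-slab priors \citep{gm} are a standard Bayesian tool for this task, and their posteriors contract at optimal rates \citep{csv}. Regularization can still bias the posterior of the {\it average treatment effect} (ATE). Remedies include adjusting the prior \citep{rv,bly} and correcting the posterior \citep{yiu}. The {\it doubly robust debiased Bayesian} (DRDB) procedure of \citet{sert} is unusually economical. It uses just {\it one} draw from each nuisance posterior per fold, and it satisfies a Bernstein--von Mises (BvM) theorem when the product of the two contraction rates is $o(n^{-1/2})$.

In practice that draw is the last state of a Markov chain, and a contraction rate for the posterior does not apply to it. The usual way to close this gap is to prove that the chain mixes. For variable selection, the best known guarantees of this kind assume a {\it beta-min condition}, under which each coefficient is either clearly detectable or negligible \citep{ywj,zhou}. This is a poor fit for causal inference, since confounders of borderline strength are the main reason to debias at all.

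The single-draw design suggests a different question: how close to the posterior can one state get, and is that close enough? We answer it for linear models with sub-Gaussian errors, sparse eigenvalue conditions, bounded signal-to-noise ratio, and a prior that caps the model size and charges a sufficient multiple of $\log p$ per variable. Let $R$ be the squared norm, in noise units, of the signal left after removing a sparse set of strong coefficients.

\begin{enumerate}
\item {\it Entropy contraction.} The Kullback--Leibler (KL) divergence of the add--delete--swap sampler from the posterior falls by a constant factor every $O(p)$ steps, from any start, until it is $O(R)+o(1)$ (Theorem~\ref{thm:lin}). The same holds after adding any other reversible moves.
\item {\it A matching computational barrier.} Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm reaches a small multiple of $R$ on all instances. This is already so for well-specified data with nearly uncorrelated Gaussian covariates (Theorem~\ref{thm:hard}).
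\item {\it Statistical consequences.} One state after $O(p\log n)$ steps obeys a sparse oracle inequality. Under a beta-min condition the chain has also mixed by then (Corollary~\ref{cor}). The bound of \citet{ywj} is of order $pK^2n\log p$, where $K$ is the cap.
\item {\it Efficient causal inference.} Under sparse linear outcome models, a sparse logistic propensity score and the usual product sparsity condition, DRDB satisfies the efficient BvM theorem when it is run on these states (Theorem~\ref{thm:bvm}).
\end{enumerate}

Thus an exact nuisance draw can be intractable while the inference it was meant to deliver takes polynomial time. The proof bounds the entropy dissipated along a few downhill moves, so it does not need a unimodal posterior. To reach the smallest possible penalty, we also show that model selection cannot push the bulk of the null $t$-statistics in a model past the universal threshold (Lemma~\ref{lem:noise}).

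Section~\ref{sec:setup} gives the setup, and Section~\ref{sec:meth} describes the posteriors, the samplers and the procedure. Section~\ref{sec:theory} states the results and compares them with earlier work. Section~\ref{sec:disc} concludes. All proofs are in the Supplement.

\section{Setup and preliminary assumptions}\label{sec:setup}

\subsection{Data and notation}
We observe $n$ i.i.d.\ copies of $(Y,\bX,T)$, with covariates $\bX\in\mathbb R^p$, treatment $T\in\{0,1\}$ and outcome $Y=Y(T)$. Their law may change with $n$, and in asymptotic statements $n,p\to\infty$. A dagger marks a true value and an underline marks a draw.

A vector is {\it $k$-sparse} if it has at most $k$ nonzero entries. For a design matrix $X$ with columns $x_j$, we write $\hS=X'X/n$, and $\pr_S$ is the projection onto the span of $\{x_j:j\in S\}$. A subscript $S$ selects a subvector or a principal submatrix. The symbols $c,C$ denote positive constants that depend only on the constants in the assumptions and may change from line to line.

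\subsection{Identification and nuisance models}
Let $m_t^\dagger(\bX)=\E\{Y(t)\mid\bX\}$ and $e^\dagger(\bX)=\bbP(T=1\mid\bX)$. The ATE is $\Delta^\dagger=\E\{m_1^\dagger(\bX)-m_0^\dagger(\bX)\}$. It is identified under the following assumption.

\begin{assumption}[Causal assumptions]\label{as:causal}
Given $\bX$, the treatment is independent of $\{Y(0),Y(1)\}$. For a known constant $e_0>0$, we have $e_0\le e^\dagger(\bX)\le1-e_0$.
\end{assumption}

The efficient influence function is $\psi-\Delta^\dagger$, where
\[
\psi=m_1^\dagger(\bX)-m_0^\dagger(\bX)+\frac{T\{Y-m_1^\dagger(\bX)\}}{e^\dagger(\bX)}-\frac{(1-T)\{Y-m_0^\dagger(\bX)\}}{1-e^\dagger(\bX)}.
\]

\begin{assumption}[Sparse nuisance models]\label{as:sparse}
(a) For every unit vector $v$, the variable $v'\bX$ has sub-Gaussian norm at most $C$ and second moment at least $c$.
(b) $e^\dagger(\bX)=\{1+\exp(-\bX'\gamma^\dagger)\}^{-1}$ for an $s_e$-sparse $\gamma^\dagger$, with $s_e\ge1$.
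(c) $m_t^\dagger(\bX)=\bX'\beta_t^\dagger$ for an $s_m$-sparse $\beta_t^\dagger$, with $s_m\ge1$ and $\|\beta_t^\dagger\|\le C$. The error $\epsilon_t=Y(t)-m_t^\dagger(\bX)$ has variance at least $c$, and $\E(e^{u\epsilon_t}\mid\bX)\le e^{\tau^2\sigma^2u^2/2}$ for all $u$, with fixed $\sigma>0$ and $\tau\ge1$.
\end{assumption}

\section{Methodology}\label{sec:meth}

\subsection{Nuisance posteriors on the model space}\label{sec:post}
Let $\cL\ge0$ be a differentiable convex loss on $\mathbb R^p$. For a model $S\subseteq\{1,\dots,p\}$, let $\hb^S$ minimize $\cL$ over vectors supported on $S$, and put $Q(S)=\cL(\hb^S)$. Given a cap $1\le K\le p$, we consider distributions
\begin{equation}\label{eq:pi}
\pi(S)\propto e^{-U(S)},\qquad U(S)=h(S)+\varphi\{Q(S)\},\qquad |S|\le K.
\end{equation}
We require that, for a {\it penalty} $\Lambda$ and a constant $b\in(0,1]$,
\begin{equation}\label{eq:reg}
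\Lambda\le h(S\cup j)-h(S)\le\Lambda/b,\qquad b(u-v)\le\varphi(u)-\varphi(v)\le u-v,
\end{equation}
whenever $j\notin S$, $|S|<2K$ and $u\ge v$.

\paragraph{Outcome regression.} Take a Gaussian working likelihood with variance $\sigma^2$, so that $\cL(\beta)=\|y-X\beta\|^2/(2\sigma^2)$. Give $S$ prior weight $w^{|S|}$, and give $\beta_S$ the $g$-prior $\mathcal N\{0,g\sigma^2(n\hS_S)^{-1}\}$ with $g\ge1$. The exact posterior of $S$ is then \eqref{eq:pi}, with
\[
h(S)=\Lambda|S|,\qquad\Lambda=\log(1/w)+\tfrac12\log(1+g),\qquad\varphi(u)=gu/(1+g).
\]
Given $S$, the coefficients are normal with mean $g\hb^S/(1+g)$ and covariance $g\sigma^2(n\hS_S)^{-1}/(1+g)$. Remark~\ref{rem:other} treats an unknown variance and independent Gaussian slabs.

\paragraph{Propensity score.} Let $\cL$ be the negative logistic log-likelihood, $h(S)=\Lambda|S|$ and $\varphi(u)=u$. This is the Laplace-type approximation to the posterior given by the extended BIC \citep{cc}. Given $S$, we draw the coefficients from the normal law with mean $\hb^S$ and precision $\{\nabla^2\cL(\hb^S)\}_S$.

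\subsection{The samplers}
Define $P_0(S,S')=q(S,S')\min\{1,\pi(S')/\pi(S)\}$. Here, for a constant $a\in(0,1]$,
\[
q(S,S')=\begin{cases}a/p,&|S\triangle S'|=1\quad\text{(addition or deletion)},\\ a/(pK),&|S|=|S'|=K\text{ and }|S\triangle S'|=2\quad\text{(swap at the cap)},\\0,&\text{otherwise}.\end{cases}
\]
A Markov kernel $P$ is {\it admissible} if it is reversible for $\pi$ and $P\ge P_0$ entrywise. We write $S_r$ for its state after $r$ steps and $\nu_r$ for the law of $S_r$ given the data.

The {\it add--delete--swap sampler} proposes, with equal probability, to flip a uniformly chosen variable or to exchange a uniformly chosen pair of included and excluded variables. It accepts by the Metropolis rule, and is admissible with $a=1/2$. When $K=p$, so is the random-scan Gibbs sampler. A step of either sampler needs one regression on at most $K$ variables.

\subsection{The computed DRDB procedure}\label{sec:drdb}
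We use the construction of \citet{sert}, with states of a chain in place of posterior draws. Split the data into a fixed number of equal folds, at least two. For each fold, proceed as follows.
\begin{enumerate}
\item On the other folds, run an admissible sampler for $r$ steps for each of the two outcome regressions and for the propensity score. Draw the coefficients once, given each final model. This yields $\underline m_1$, $\underline m_0$ and $\underline e$. Clip $\underline e$ to $[e_0,1-e_0]$, and let $\widehat p_1$ be the treated fraction in these data.
\item On the fold itself, form three samples: $\underline m_1-\underline m_0$ over all units, $\widehat p_1(Y-\underline m_1)/\underline e$ over the treated, and $(1-\widehat p_1)(Y-\underline m_0)/(1-\underline e)$ over the controls.
\item To each sample attach an independent Student variable. Its location is the sample mean, its scale is the standard error, and its degrees of freedom are the sample size minus one. Add the first two variables and subtract the third.
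\end{enumerate}
The output $\Pi_\Delta^{\mathrm{CF}}$ is the law of the average of these quantities, drawn independently across folds.

\section{Theory}\label{sec:theory}

\subsection{Main results for the nuisance draws}
We begin with linear regression on a fixed design. The mean vector need not be linear or sparse.

\begin{assumption}[Design, noise and penalty]\label{as:lin}
We have $y=f+\sigma\xi$ and $\cL(\beta)=\|y-X\beta\|^2/(2\sigma^2)$. The $\xi_i$ are independent, with $\E e^{u\xi_i}\le e^{\tau^2u^2/2}$ for all $u$ and some $\tau\ge1$. For some $\kappa\in(0,1]$, we have $\max_j\hS_{jj}\le1/\kappa$, and $v'\hS v\ge\kappa\|v\|^2$ for all $2K$-sparse $v$. One of the following also holds:
\begin{itemize}
\item[(i)] $\Lambda\ge150\,\kappa^{-2}\tau^2\log p$;
\item[(ii)] $\Lambda\ge(1+\eta)\tau^2\log p$ for some $\eta\in(0,1]$, and $v'\hS v\le\|v\|^2/\kappa$ for all $LK$-sparse $v$, where $L$ is a sufficiently large integer depending only on $(\kappa,\eta)$.
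\end{itemize}
\end{assumption}

\begin{theorem}[Entropy contraction]\label{thm:lin}
Suppose Assumption~\ref{as:lin} holds. There are constants $A,C,c>0$, depending only on $(a,b,\kappa,\eta)$, with the following property. Let $\beta^\circ$ be any nonrandom vector, possibly zero, whose support $\So$ satisfies
\begin{equation}\label{eq:strong}
|\So|\le cK,\qquad n(\beta_j^\circ)^2\ge A\sigma^2\Lambda\quad(j\in\So).
\end{equation}
Put $R=\|f-X\beta^\circ\|^2/\sigma^2$. With probability at least $1-Cp^{-c}$ over $\xi$,
\begin{multline}\label{eq:main}
\KL(\nu_r\|\pi)+\Lambda\,\E_{\nu_r}|S\triangle\So|+\sigma^{-2}\,\E_{\nu_r}\|X(\hb^S-\hb^{\So})\|^2\\
\le C\Big\{R\,\mathbf 1(R>c\Lambda)+p^{-c}+e^{-cr/p}\big(\sigma^{-2}\|y\|^2+K\Lambda\big)\Big\}.
\end{multline}
This holds simultaneously for all $\pi$ satisfying \eqref{eq:pi}--\eqref{eq:reg}, all admissible kernels, all starting laws and all $r\ge0$.
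\end{theorem}

Condition \eqref{eq:strong} constrains only the comparison vector. Any part of the true signal that is too weak to be placed in $\beta^\circ$ is counted in $R$.

\begin{corollary}[Contraction and mixing]\label{cor}
Suppose Assumption~\ref{as:lin} holds with $\tau=O(1)$, $\Lambda=O(\log p)$, $K\log p=O(n)$ and $\|f\|^2=O(n\sigma^2)$. Use the $g$-prior with $g\ge n$. Run an admissible sampler from any start for $r\ge Cp\log n$ steps, with $C$ large enough, and draw $\underline\beta$ given $S_r$.
\begin{itemize}
\item[(a)] With no condition on the sizes of individual coefficients,
\[
\|X\underline\beta-f\|^2=\Op\Big(\min_{|S|\le cK}\big\{\|(I-\pr_S)f\|^2+\sigma^2(1+|S|)\log p\big\}\Big).
\]
\item[(b)] If some $\beta^\circ$ satisfies \eqref{eq:strong} with $R\le c\Lambda$, then $\TV(\nu_r,\pi)\to0$ and $\nu_r(\So)\to1$ in probability, uniformly over starting laws.
\end{itemize}
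\end{corollary}

For an $s$-sparse truth with $1\le s\le cK$, part (a) gives mean squared error $\Op(\sigma^2s\log p/n)$. This is the minimax order for well-conditioned designs when $s\le p^{1-c}$ \citep{rwy}.

\begin{remark}[The penalty threshold]
For Gaussian errors with variance $\sigma^2$, we may take $\tau=1$. The penalty condition in (ii) then covers the common choice $w=1/p$, $g=n$, whenever $p$ is at most polynomial in $n$. The threshold $\log p$ cannot be lowered. Take an orthogonal design with $f=0$, $K=p$, $\varphi(u)=u$ and $h(S)=(1-\eta)|S|\log p$, for $0<\eta<1$. Then $p^{\eta-o(1)}$ variables have inclusion probability above one half, so \eqref{eq:main} fails for $\pi$ itself.
\end{remark}

\begin{remark}[Unknown variance and Gaussian slabs]\label{rem:other}
Give the variance its Jeffreys prior. Suppose the errors are $\mathcal N(0,\sigma_*^2)$, $\|f\|^2=O(n\sigma_*^2)$ and $K\log p=o(n)$. Fix $\delta\in(0,1)$, and define $Q$ with $\sigma^2=(1-\delta)\sigma_*^2$. The $g$-prior posterior is \eqref{eq:pi} with $\varphi(u)=(n/2)\log(2\sigma^2u+\|y\|^2/g)$. Each residual sum of squares stochastically dominates $\sigma_*^2\chi^2_{n-K}$. By a union bound, all of them lie in $[n\sigma^2,Cn\sigma^2]$ with probability tending to one. On that range $b\le\varphi'\le1$, and $\varphi$ can be extended linearly outside it. So Theorem~\ref{thm:lin} applies with $\tau^2=1/(1-\delta)$.

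For independent $\mathcal N(0,v\sigma^2)$ slabs, append the rows $v^{-1/2}I_p$ to $X$ and zeros to $y$, $f$ and $\xi$. The proof of Theorem~\ref{thm:lin} uses $n$ only as a scale factor. Each increment of $\frac12\log\det(I+vn\hS_S)$ lies between $\frac12\log(1+\kappa vn)$ and $\frac12\log(1+vn/\kappa)$, so this term can be placed in $h$. For $vn\ge1$ the theorem therefore applies with $\kappa/2$ in place of $\kappa$, and with $R$ increased by $\|\beta^\circ\|^2/(v\sigma^2)$.
\end{remark}

We next show that the term $R$ in \eqref{eq:main} cannot be avoided by a better algorithm. Fix a rational $\delta\in(0,1/9]$. To a cubic graph on $s$ vertices with adjacency matrix $B$, associate the following {\it graph instance}. Let $n=s^5$, $p=2n$, $K=s^2$, $w=1/p$, $g=n$ and $\sigma=1$. The rows of $X$ are i.i.d.\ $\mathcal N(0,\Sigma)$, with $\Sigma=(I_s+\delta B)\oplus I_{p-s}$. The response is $y=X\beta^\dagger+\xi$ with standard normal errors. The first $s$ coefficients equal $\{(2+\delta)\Lambda/n\}^{1/2}/(1+3\delta)$, and the others vanish.

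These instances satisfy Assumption~\ref{as:lin}(ii) with probability tending to one. Theorem~\ref{thm:lin} with $\beta^\circ=0$ thus gives $\KL(\nu_r\|\pi)\le CR$ after $O(p\log n)$ steps, where $R=\|X\beta^\dagger\|^2$.

\begin{theorem}[Matching computational lower bound]\label{thm:hard}
For each such $\delta$ there is $c>0$ for which the following holds. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm can, on all sufficiently large graph instances and with probability at least $1/2$ over the data, output a model whose law $\nu$ satisfies
\[
\KL(\nu\|\pi)\le cR\qquad\text{or}\qquad\TV(\nu,\pi)\le1/2.
\]
\end{theorem}

Here the algorithm reads the data to polynomially many bits. For the propensity score we have the following version of Theorem~\ref{thm:lin}, which needs a larger penalty.

\begin{theorem}[Logistic regression]\label{thm:logit}
Suppose Assumptions~\ref{as:causal} and \ref{as:sparse}(a)--(b) hold, and let $\pi$ be the logistic distribution of Section~\ref{sec:post}. There are $c,C>0$ such that, if $s_e\le cK$, $K\log p\le cn$ and $\Lambda\ge C\log p$, the following holds with probability at least $1-C/p$. For every admissible kernel, start and $r$, the coefficient vector $\underline\gamma$ drawn given $S_r$ satisfies
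\[
\KL(\nu_r\|\pi)+n\,\E\big(\|\underline\gamma-\gamma^\dagger\|^2\mid\text{data}\big)\le C\big\{s_e\Lambda+e^{-cr/p}(n+K\Lambda)\big\}.
\]
\end{theorem}

\subsection{Main result for the ATE}

\begin{theorem}[BvM theorem for the computed procedure]\label{thm:bvm}
Suppose Assumptions~\ref{as:causal} and \ref{as:sparse} hold, and
\[
s_m+s_e=o(K),\qquad K\log p=o(n),\qquad s_ms_e(\log p)^2=o(n).
\]
For the outcomes, use the $g$-prior with $g\ge n$ and $\Lambda\ge(1+\eta)\tau^2\log p$ for a fixed $\eta>0$. For the propensity score, use a penalty as in Theorem~\ref{thm:logit}. Let both penalties be $O(\log p)$. Run each chain from any start for $r\ge Cp\log n$ steps, with $C$ large enough. Then
\[
\TV\Big\{\Pi_\Delta^{\mathrm{CF}},\ \mathcal N\Big(\frac1n\sum_{i=1}^n\psi_i,\ \frac{\mathrm{Var}(\psi)}n\Big)\Big\}\to0\quad\text{in probability},
\]
and equal-tailed credible intervals have asymptotically nominal coverage of $\Delta^\dagger$.
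\end{theorem}

The product condition is the usual one in double machine learning \citep{dml}. What the theorem adds is that short runs of a standard sampler are enough to meet it. Its outcome models include the regressions of Theorem~\ref{thm:hard}, for which even one approximate posterior draw is intractable unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

\subsection{Comparison with alternative computational guarantees}

The closest work is that of \citet{ywj}. They study the add--delete--swap sampler under a capped $g$-prior with unknown variance, and prove a mixing time of order $pK^2n\log p$. They need a large penalty, a beta-min condition on the influential variables, and total energy $O(\log p)$ in the others. \citet{zhou} obtain $O(n)$ iterations under similar conditions, using informed proposals that evaluate at least order $p$ models per iteration. Both arguments rest on unimodality of the posterior. Corollary~\ref{cor}(b) gives $O(p\log n)$ model evaluations in this regime, and Theorem~\ref{thm:lin} continues to apply beyond it. The assumptions are not fully nested, since with unknown variance we require a bounded signal-to-noise ratio.

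\citet{kumar} and \citet{mw} design new algorithms that sample spike-and-slab posteriors accurately for random designs. The former need $n\gtrsim s^3\,\mathrm{polylog}(p)$, and the latter need $n$ at least proportional to $p$. Theorem~\ref{thm:hard} shows that a small constant distance from orthogonality does not allow such a guarantee uniformly over signals. Earlier hardness results for sparse regression concern arbitrary inputs \citep{nat} or poorly conditioned designs \citep{zwj}. In our instances estimation is easy, and only sampling is hard.

Several ideas in the proofs have earlier sources. \citet{liu} use entropy dissipation to show that slowly mixing chains can still solve inference problems, at a random time in a polynomially long run. We show that the dissipation is proportional to the remaining entropy, up to $O(R)$, which gives geometric decay at every fixed time. Passing from a KL bound to a contraction rate is familiar from variational Bayes \citep{rs}. Our bounds on the gain from an addition or a swap come from the analysis of greedy selection \citep{ssz,foba,elen}. The counting argument in Lemma~\ref{lem:noise} is in the spirit of \citet{kw}. That lemma complements \citet{berk}, who show that the {\it largest} post-selection $t$-statistic can far exceed $\sqrt{2\log p}$.

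\section{Concluding discussion}\label{sec:disc}

Under sparse eigenvalue conditions, the energy of the weak signals determines, in the worst case and up to constants, how closely a linear spike-and-slab posterior can be approximated in polynomial time, provided $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The standard sampler reaches that accuracy in $O(\log n)$ sweeps. The remaining error can distort model probabilities, but it does not affect the contraction rate or the debiased posterior of the ATE.

The results have limits. The constants are not optimized and do not prescribe a practical run length. The logistic theorem concerns an approximate posterior and needs a large penalty. We do not treat the nonlocal priors or the tree ensembles used in the simulations of \citet{sert}; see \citet{tan} for computational obstacles with trees. Finally, the hardness result concerns specially chosen signals and does not settle the case of a signal drawn from the prior.

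\clearpage
\section*{Supplement}
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

Section~\ref{sec:prelim} states four lemmas, Section~\ref{sec:proofs} derives the main results from them, and Section~\ref{sec:lemproofs} proves the lemmas.

\section{Preliminary results}\label{sec:prelim}

\paragraph{Known facts.} We use the entropy inequality $\E_\nu u\le\KL(\nu\|\pi)+\log\E_\pi e^u$ and three published results.
\begin{itemize}
\item[(F1)] Suppose $X$ has i.i.d.\ sub-Gaussian rows with second moment matrix $\Sigma$, and $k\log p\le n$. Then $\max_{|S|\le k}\|\hS_S-\Sigma_S\|_{\rm op}\le C(k\log p/n)^{1/2}$ with probability at least $1-2/p$. This follows from \citet[Section 4.6]{ver} and a union bound.
\item[(F2)] Over a class of sets of VC dimension $d$, empirical and true probabilities differ by at most $C(d/n)^{1/2}+u$, with probability at least $1-e^{-2nu^2}$. This follows from \citet[Section 8.3]{ver} and the bounded differences inequality.
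\item[(F3)] For some $\gamma_0>0$, it is NP-hard to find, in a cubic graph, an independent set of size at least $1-\gamma_0$ times the maximum \citep{ak}.
\end{itemize}

\begin{lemma}[Entropy dissipation]\label{lem:diss}
Let $P$ be admissible and let $\theta(S,S')\ge0$. Define
\[
I^+(S)=\sum_{S'}P_0(S,S')\theta(S,S'),\qquad I^-(S')=\sum_SP_0(S',S)\{e^{\theta(S,S')}-1\}.
\]
Then $\KL(\nu\|\pi)-\KL(\nu P\|\pi)\ge\E_\nu I^+-\E_{\nu P}I^-$ for every law $\nu$.
\end{lemma}

\paragraph{Deterministic conditions.} Fix a reference model $\So$. For a model $S$, put
\begin{gather*}
M=\So\setminus S,\qquad F=S\setminus\So,\qquad S^+=S\cup\So,\\
G=Q(S)-Q(S^+),\qquad N=N(F)=Q(\So)-Q(S^+),\qquad V=G+\Lambda|F|.
\end{gather*}
Thus $G\ge0$ is the loss from the missing variables, and $N\ge0$ is the gain from the extra ones.

Fix $\alpha,\varepsilon\in(0,1]$ and $D\ge0$. Call $S$ {\it overfitted} if $F\ne\emptyset$ and $G+\Lambda|M|+D\le\varepsilon\Lambda|F|$. Call $(S,S')$ a {\it pruning pair} if $S$ is overfitted, $S'=S\setminus l$ for some $l\in F$, and $Q(S')-Q(S)\le(1-\alpha)\Lambda$. The conditions are as follows.
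\begin{itemize}
\item[(C)] Whenever $|S\cup S'|\le2K$, the vector $v=\hb^{S'}-\hb^S$ satisfies
\[
\cL(\hb^{S'})\ge\cL(\hb^S)+v'\nabla\cL(\hb^S)+\kappa\|v\|^2/2 .
\]
Also, $\cL(\beta+v)\le\cL(\beta)+v'\nabla\cL(\beta)+\|v\|^2/\kappa$ for all $\beta$ and all $2$-sparse $v$.
\item[(D1)] $\sum_F\exp\{N(F)-(1-\alpha)\Lambda|F|\}\le e^D$. The sum is over all $F$ disjoint from $\So$ with $|F|\le K$.
\item[(D2)] $|\So|\le\varepsilon_1K$, and $\Lambda|M|\le\varepsilon_1\|\hb^{\So}_M\|^2+D$ for all $M\subseteq\So$.
\item[(D3)] Every overfitted $S$ is the first member of at least $|F|/2$ pruning pairs. For every $S'$,
\[
\sum_{S:\,(S,S')\text{ pruning}}e^{Q(S')-Q(S)-\Lambda}\le(1+|S'\setminus\So|)\,e^{-\alpha\Lambda/2}.
\]
\end{itemize}

\begin{lemma}[Deterministic contraction]\label{lem:det}
Given $a,b,\kappa,\alpha,\varepsilon\in(0,1]$, there are $\varepsilon_1,c,C>0$ such that the following holds. If $p\ge C$, $\Lambda\ge\log p$, and {\rm(C)} and {\rm(D1)--(D3)} hold, then for every admissible kernel and start,
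\[
\KL(\nu_r\|\pi)+\E_{\nu_r}V\le C\big[D+p^{-c}+e^{-cr/p}\{\cL(0)+K\Lambda\}\big].
\]
Moreover, $G+N+\Lambda|S\triangle\So|+\|\hb^S-\hb^{\So}\|^2\le C(V+D)$ for every $S$ with $|S|\le K$.
\end{lemma}

\begin{lemma}[Pruning under a large penalty]\label{lem:large}
Let $\alpha=1/2$ and $\varepsilon=\kappa^2/32$. If {\rm(C)} holds, $\Lambda\ge4\log p$, and $N(F)\le\varepsilon\Lambda|F|+D$ for all $F$ in {\rm(D1)}, then {\rm(D3)} holds.
\end{lemma}

\paragraph{Notation for the linear model.} In Lemma~\ref{lem:noise} and the proof of Theorem~\ref{thm:lin}, we replace $(y,f,X,\beta)$ by $(y/\sigma,f/\sigma,X/\sqrt n,\sqrt n\beta/\sigma)$. Then $\hS=X'X$ and $\cL(\beta)=\|y-X\beta\|^2/2$, and Assumption~\ref{as:lin} implies (C). For a fixed $\So$ with $|\So|\le K$, define
\[
\widetilde X=(I-\pr_{\So})X,\qquad\Gamma=\widetilde X'\widetilde X,\qquad z=\widetilde X'\xi,\qquad\Pi_F=\pr_{\So\cup F}-\pr_{\So}.
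\]
Sets $F$ are disjoint from $\So$ and have size at most $K$. Since $\Gamma_F$ is a Schur complement, $\kappa I\preceq\Gamma_F\preceq\hS_F$. In particular, $(\Gamma_F^{-1})_{ll}\ge1/\Gamma_{ll}\ge\kappa$. The null $t$-statistics are
\[
\zeta_l(F)=(\Gamma_F^{-1}z_F)_l\big/\{(\Gamma_F^{-1})_{ll}\}^{1/2},\qquad l\in F.
\]
Put $\lambda=\tau^2\log p$ and $\lambda_\delta=\lambda(1+\delta)^2/(1-\delta)$.

Under the upper eigenvalue bound in Assumption~\ref{as:lin}(ii), $\sum_{l\in J}x_l'Wx_l\le\mathrm{tr}(W)/\kappa$ for every positive semidefinite $W$ and every $J$ with $|J|\le LK$. Hence
\begin{equation}\label{eq:heavy}
\#\{l:x_l'Wx_l\ge u\}\le\frac{\mathrm{tr}(W)}{\kappa u}\qquad\text{whenever the right side is less than }LK.
\end{equation}

\begin{lemma}[Noise after selection]\label{lem:noise}
Fix $\delta\in(0,1/2]$. With probability at least $1-Cp^{-\delta/2}$, where $C=C(\kappa,\delta)$, the following hold.
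\begin{itemize}
\item[(a)] $\sum_{F\ne\emptyset}\exp\{(1+\delta)\|\Pi_F\xi\|^2/2-\lambda_\delta|F|\}\le p^{-\delta/2}$.
\item[(b)] Suppose the upper eigenvalue bound holds with $L\ge L(\kappa,\delta)$. Then, for every $F$, at most $|F|/4$ indices $l\in F$ have $|\zeta_l(F)|>(1+2\delta)\sqrt{2\lambda}$.
\end{itemize}
\end{lemma}

\section{Proofs of the main results}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
{\it Roadmap: we verify {\rm(D1)--(D3)} on the event of Lemma~\ref{lem:noise} and apply Lemma~\ref{lem:det}. The main work is {\rm(D3)} in case {\rm(ii)}.}

{\bf Choice of constants.} In case (i), take $\alpha=\delta=1/2$ and $\varepsilon=\kappa^2/32$. In case (ii), take $\alpha=\eta/4$, so that $\lambda\le(1-2\alpha)\Lambda$. Then choose $\delta=\delta(\kappa,\eta)\le1/2$ so small that
\begin{equation}\label{eq:delta}
\lambda_\delta+6\delta\Lambda/\kappa\le(1-\alpha)\Lambda,\qquad(1+\delta)\big\{(1+2\delta)\sqrt{2\lambda}+\delta\sqrt{\Lambda/\kappa}\big\}^2\le2(1-\alpha)\Lambda,
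\end{equation}
and take $\varepsilon=\delta^2\kappa^2/28$. In both cases let $\varepsilon_1\le1$ be as in Lemma~\ref{lem:det}, and set
\[
\bar R=R\,\mathbf 1(R>\delta\varepsilon\Lambda/100),\qquad D=\bar R/\delta+p^{-\delta/2}.
\]
Then $R\le\bar R+\delta\varepsilon\Lambda/100$. Write $\rho=f-X\beta^\circ$, so that $\|\rho\|^2=R$.

{\bf Verification of (D1).} We have $N(\emptyset)=0$. For $F\ne\emptyset$,
\[
N(F)=\tfrac12\|\Pi_F(\xi+\rho)\|^2\le\tfrac{1+\delta}2\|\Pi_F\xi\|^2+\bar R/\delta+\varepsilon\Lambda|F|/100 .
\]
In case (i), $\lambda_\delta+\varepsilon\Lambda/100\le\varepsilon\Lambda\le\Lambda/2$. In case (ii), the same quantity is at most $(1-\alpha)\Lambda$, by \eqref{eq:delta}. Lemma~\ref{lem:noise}(a) therefore bounds the sum in (D1) by $1+e^{\bar R/\delta}p^{-\delta/2}\le e^D$. In case (i) it also gives $N(F)\le\varepsilon\Lambda|F|+D$, so (D3) follows from Lemma~\ref{lem:large}.

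{\bf Verification of (D2).} Write $\hb^{\So}-\beta^\circ=u+v$, where $u$ and $v$ are the least squares coefficients of $\xi$ and $\rho$ on $\So$. Then $\|v\|^2\le R/\kappa$, and each $u_j$ has variance proxy at most $\tau^2/\kappa$. With probability at least $1-2/p$, we have $\max_ju_j^2\le4\Lambda/\kappa$. For $M\ne\emptyset$, \eqref{eq:strong} then gives
\[
A\Lambda|M|\le3\|\hb^{\So}_M\|^2+12\Lambda|M|/\kappa+3R/\kappa\le3\|\hb^{\So}_M\|^2+15\Lambda|M|/\kappa+3D/\kappa .
\]
So (D2) holds with $A=15/\kappa+3/(\kappa\varepsilon_1)$, provided $c\le\varepsilon_1$ in \eqref{eq:strong}.

{\bf First part of (D3) in case (ii).} Let $S$ be overfitted and put $k=|F|$. Since $\hb^{S^+}_F=\Gamma_F^{-1}\widetilde X_F'(\xi+\rho)$ and $\|\hb^S-\hb^{S^+}\|^2\le2G/\kappa$, we can write
\[
\hb^S_F=\Gamma_F^{-1}z_F+v,\qquad\|v\|^2\le(4G+2R)/\kappa\le6\varepsilon\Lambda k/\kappa .
\]
Thus at most $6\varepsilon k/(\kappa\delta^2)$ indices have $v_l^2>\delta^2\Lambda$.

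Pad $\hS_S^{-1}$ with zeros. The matrix $\hS_{S^+}^{-1}-\hS_S^{-1}$ is positive semidefinite, with rank $|M|$ and norm at most $1/\kappa$. Its trace is therefore at most $\varepsilon k/\kappa$. The $F$ block of $\hS_{S^+}^{-1}$ is $\Gamma_F^{-1}$, and $(\hS_S^{-1})_{ll}\ge\kappa$. So at most $\varepsilon k/(\delta\kappa^2)$ indices have $(\Gamma_F^{-1})_{ll}>(1+\delta)(\hS_S^{-1})_{ll}$.

These two exceptional sets have total size at most $k/4$, and Lemma~\ref{lem:noise}(b) excludes at most $k/4$ more indices. For every remaining $l\in F$, \eqref{eq:delta} gives
\[
Q(S\setminus l)-Q(S)=\frac{(\hb^S_l)^2}{2(\hS_S^{-1})_{ll}}\le\frac{1+\delta}2\big\{|\zeta_l(F)|+|v_l|/\sqrt\kappa\big\}^2\le(1-\alpha)\Lambda .
\]

{\bf Second part of (D3) in case (ii).} Fix $S'$ that occurs in some pruning pair $(S,S')$. Put $F'=S'\setminus\So$ and $k=|F'|+1$. The residual of $S'$ is
\[
y-X\hb^{S'}=(I-\pr_{\So})\xi+\chi,\qquad\chi=(I-\pr_{\So})\rho+X(\hb^{\So}-\hb^{S'}).
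\]
Along the sequence $S',S,S^+,\So$, consecutive fitted vectors are at squared distances at most $2\Lambda$, $2G$ and $2N$. As $S$ is overfitted and $N\le\Lambda k+D$, we get $\|\chi\|^2\le C\Lambda k$.

Call $l$ exceptional if $(x_l'\chi)^2\ge\delta^2\Lambda$ or $\|\Pi_{F'}x_l\|^2\ge\delta\kappa/2$. For $L$ large, \eqref{eq:heavy} shows that there are at most $Ck$ exceptional indices. By the definition of a pruning pair, each contributes at most $e^{-\alpha\Lambda}$ to the sum in (D3).

For any other $l\notin S'\cup\So$, we have $\|(I-\pr_{S'})x_l\|^2\ge\Gamma_{ll}-\|\Pi_{F'}x_l\|^2\ge(1-\delta/2)\Gamma_{ll}$. Using $z_l^2/\Gamma_{ll}=\|\Pi_{\{l\}}\xi\|^2$ and $(u+v)^2\le(1+\delta/4)u^2+(1+4/\delta)v^2$, we obtain
\[
Q(S')-Q(S'\cup l)\le\frac{(|z_l|+\delta\sqrt\Lambda)^2}{(2-\delta)\Gamma_{ll}}\le\frac{1+\delta}2\|\Pi_{\{l\}}\xi\|^2+\frac{5\delta\Lambda}\kappa .
\]
By Lemma~\ref{lem:noise}(a) and \eqref{eq:delta}, these indices together contribute at most $e^{\lambda_\delta+5\delta\Lambda/\kappa-\Lambda}\le e^{-\alpha\Lambda}$. The whole sum is at most $(Ck+1)e^{-\alpha\Lambda}$, which is at most $ke^{-\alpha\Lambda/2}$ for large $p$.

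Lemma~\ref{lem:det} now applies. Since $\|X(\hb^S-\hb^{\So})\|^2\le4(G+N)$, it gives \eqref{eq:main}. For bounded $p$, the probability statement is made trivial by enlarging $C$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
We have $\sigma^{-2}\|y\|^2+K\Lambda=\Op(n)$, so the last term of \eqref{eq:main} is $\op(1)$. Part (b) follows from Pinsker's and Markov's inequalities.

For (a), fix $S'$ with $|S'|\le cK$. Let $\So$ minimize $\sigma^{-2}\|(I-\pr_S)f\|^2+A\Lambda|S|/\kappa$ over $S\subseteq S'$, and let $\beta^\circ$ be supported on $\So$ with $X\beta^\circ=\pr_{\So}f$. Removing $j\in\So$ raises the first term by at most $n(\beta_j^\circ)^2/(\kappa\sigma^2)$. By minimality, it raises it by at least $A\Lambda/\kappa$. So \eqref{eq:strong} holds. Minimality also gives
\[
R+A\Lambda|\So|/\kappa\le\sigma^{-2}\|(I-\pr_{S'})f\|^2+A\Lambda|S'|/\kappa .
\]
Next, $\|X\hb^{\So}-f\|^2=\sigma^2(R+\|\pr_{\So}\xi\|^2)$ and $\E\|\pr_{\So}\xi\|^2\le\tau^2|\So|$. Given the data and $S$, the mean of $\|X(\underline\beta-\hb^S)\|^2$ is at most $\sigma^2|S|+\|y\|^2/g^2$. Combining these bounds with \eqref{eq:main} and Markov's inequality proves (a).
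\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
{\it Roadmap: we show that, apart from exponentially small posterior mass, every model contains a nearly maximum independent set.}

Let $z=X'y/\sqrt n$ and $\mu^2=(2+\delta)\Lambda$. Then $Q(\emptyset)-Q(S)=z_S'\hS_S^{-1}z_S/2$ and $\Lambda=\{3/2+o(1)\}\log p$. With probability tending to one, uniformly over graphs,
\begin{equation}\label{eq:hardevent}
\max_{|S|\le K}\|\hS_S-\Sigma_S\|_{\rm op}\le C\sqrt{\frac{K\log p}n},\qquad\sum_{j\le s}(z_j-\mu)^2\le s\sqrt\Lambda,\qquad\sum_{j>s}e^{z_j^2/2-\Lambda}\le1 .
\end{equation}
The first bound is (F1). The second holds because $z_j$ has mean $\mu$ and bounded variance for $j\le s$. For the third, given $y$, the remaining $z_j$ are $\mathcal N(0,\|y\|^2/n)$, and $\|y\|^2/n\to1$ in probability. Markov's inequality then gives
\[
\sum_{j>s}e^{z_j^2/2}\le\Big(\sum_{j>s}e^{z_j^2/2.2}\Big)^{1.1}\le(p\log p)^{1.1}\le e^\Lambda
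\]
with probability tending to one.

On \eqref{eq:hardevent}, for large $s$, we have $R\le3s\Lambda$, and $\|z_S\|^2\le CK\Lambda$ for $|S|\le K$. Put $J=S\cap\{1,\dots,s\}$ and $\Phi(J)=\mathbf 1'(I+\delta B_J)^{-1}\mathbf 1$. Since $K(K\log p/n)^{1/2}=o(s)$, we have, uniformly in $S$,
\begin{equation}\label{eq:energy}
U(\emptyset)-U(S)=\Lambda\{(1+\delta/2)\Phi(J)-|J|\}+\sum_{j\in S\setminus J}(z_j^2/2-\Lambda)+o(s\Lambda).
\end{equation}
Let $E(J)$ be the number of edges inside $J$, and let $d=B_J\mathbf 1$. Degrees are at most three, so $\|d\|^2\le6E(J)$. For $\delta\le1/9$,
\[
\Phi(J)=|J|-2\delta E(J)+\delta^2d'(I+\delta B_J)^{-1}d\le|J|-\delta E(J).
\]
Hence the expression in braces in \eqref{eq:energy} is at most $(\delta/2)\{|J|-E(J)\}$, with equality when $J$ is independent.

Let $J^*$ be a maximum independent set, so that $|J^*|\ge s/4$. Let $\mathcal B$ be the set of models with $|J|-E(J)<(1-\gamma_0)|J^*|$. Sum $\pi(S)/\pi(J^*)$ over $\mathcal B$, using $\prod_{j>s}(1+e^{z_j^2/2-\Lambda})\le e$. For large $s$, this gives
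\[
\pi(\mathcal B)\le2^s\exp\{1-\delta\gamma_0s\Lambda/8+o(s\Lambda)\}\le\exp(-\delta\gamma_0s\Lambda/9).
\]
The entropy inequality gives $\nu(\mathcal B)\le\{\KL(\nu\|\pi)+\log2\}/\log\{1/\pi(\mathcal B)\}$. With $c=\delta\gamma_0/60$, either guarantee in the theorem therefore implies $\nu(\mathcal B)\le2/3$.

Given a cubic graph, we can simulate its instance to the required precision in polynomial time, with negligible total variation error. Run the algorithm, and delete one endpoint of each edge inside the resulting $J$. This leaves an independent set of size at least $|J|-E(J)$. With probability at least $1/6-o(1)$, its size is at least $(1-\gamma_0)|J^*|$. Repeating and keeping the largest set, we conclude from (F3) that $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:logit}]
{\bf Curvature.} By the Paley--Zygmund inequality, there is $c_1>0$ with $\bbP(|v'\bX|\ge c_1)\ge c_1$ for all unit $v$. Boolean combinations of boundedly many $2K$-sparse half-spaces and the event $\{T=1\}$ form a class of VC dimension at most $CK\log p$. By (F2), their empirical probabilities are within any prescribed constant of the true ones, with probability at least $1-1/p$, once $K\log p\le cn$ with $c$ small.

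For a $2K$-sparse unit vector $v$, the event $\{v'\bX\ge c_1,T=0\}\cup\{v'\bX\le-c_1,T=1\}$ has probability at least $c_1e_0$. Each observation in it contributes at least $c_1u$ to $\cL(uv)$, for $u>0$. So $\cL(\beta)\ge cn\|\beta\|$ for $2K$-sparse $\beta$. Since $\cL(0)=n\log2$, the minimizers $\hb^S$ with $|S|\le2K$ exist and lie in a ball of constant radius. Positivity and Assumption~\ref{as:sparse}(a) bound $\|\gamma^\dagger\|$, so we may take $\gamma^\dagger$ to lie in this ball too.

For $\beta$ in the ball and $C_1$ large, the event $\{|v'\bX|\ge c_1,\ |\beta'\bX|\le C_1\}$ has probability at least $c_1/2$. Hence $v'\nabla^2\cL(\beta)v\ge\kappa n$ for all $2K$-sparse unit $v$ and all $2K$-sparse $\beta$ in the ball, with a constant $\kappa>0$. Also $\nabla^2\cL\preceq n\hS/4$, whose diagonal is at most $n/\kappa$ by (F1), after decreasing $\kappa$. Thus (C) holds for the rescaled parameter $\sqrt n\beta$.

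{\bf Noise.} The coordinates of $\nabla\cL(\gamma^\dagger)$ are sums of independent centered sub-Gaussian variables. So $\|\nabla\cL(\gamma^\dagger)\|_\infty^2\le Cn\log p$ with probability at least $1-2/p$. Let $\So$ be the support of $\gamma^\dagger$. The curvature bound yields
\[
N(F)\le\cL(\gamma^\dagger)-Q(\So\cup F)\le C(s_e+|F|)\log p,\qquad n\|\hb^{\So}-\gamma^\dagger\|^2\le Cs_e\log p.
\]Take $D=s_e\Lambda+1$, $\alpha=1/2$ and $\varepsilon=\kappa^2/32$. If $\Lambda/\log p$ is large enough, the sum in (D1) is at most $e^{s_e\Lambda}(1+1/p)^p\le e^D$, and Lemma~\ref{lem:large} gives (D3). Condition (D2) holds because $\Lambda|M|\le D$. Apply Lemma~\ref{lem:det}, and note that $\|\underline\gamma-\hb^S\|^2$ has conditional mean at most $|S|/(\kappa n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bvm}]
{\bf Nuisance rates.} Fix a fold. With probability tending to one, each training arm has size of order $n$. Within an arm, the covariates are i.i.d.\ with density in $[e_0,1/e_0]$ relative to the law of $\bX$. By (F1), the eigenvalue bounds of Assumption~\ref{as:lin}(ii) hold there with probability tending to one. Ignorability gives the noise condition, conditionally on the covariates and treatments.

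Apply Corollary~\ref{cor}(a), the lower eigenvalue bound for the $2K$-sparse vector $\underline\beta_t-\beta_t^\dagger$, and Theorem~\ref{thm:logit}. In $L_2(\bbP_\bX)$, they give
\[
\|\underline m_t-m_t^\dagger\|=\Op(\epsilon_m),\qquad\|\underline e-e^\dagger\|=\Op(\epsilon_e),\qquad\epsilon_m^2=\frac{s_m\log p}n,\quad\epsilon_e^2=\frac{s_e\log p}n .
\]
Both rates vanish, and $\epsilon_m\epsilon_e=o(n^{-1/2})$. The rest is the standard cross-fitting argument \citep{dml,sert}, which we include for completeness.

{\bf Locations.} Let $\bbP_*$ denote the average over the fold, and let $\widetilde p_1=\bbP_*T$. The treated sample has mean $(\widehat p_1/\widetilde p_1)\,\bbP_*\{T(Y-\underline m_1)/\underline e\}$. The first factor is $1+\Op(n^{-1/2})$ and the second is $\op(1)$. The same holds for the controls. So the combined location is $\bbP_*\underline\psi+\op(n^{-1/2})$, where $\underline\psi$ is $\psi$ evaluated at the draws.

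Condition on the training data and the draws. Then $\underline\psi-\psi$ has second moment $\Op(\epsilon_m^2+\epsilon_e^2)$ and mean
\[
\int(\underline e-e^\dagger)\Big(\frac{\underline m_1-m_1^\dagger}{\underline e}+\frac{\underline m_0-m_0^\dagger}{1-\underline e}\Big)\,d\bbP_\bX=\Op(\epsilon_m\epsilon_e).
\]
Hence the location is $\bbP_*\psi+\op(n^{-1/2})$.

{\bf Scales.} Each of the three samples is within $\op(1)$, in empirical $L_2$, of the version built from the true nuisances. Those versions have bounded fourth moments. The sum of the squared scales, multiplied by the fold size, is therefore
\[
\mathrm{Var}(m_1^\dagger-m_0^\dagger)+\E\frac{T\epsilon_1^2}{(e^\dagger)^2}+\E\frac{(1-T)\epsilon_0^2}{(1-e^\dagger)^2}+\op(1)=\mathrm{Var}(\psi)+\op(1).
\]

Replace each Student variable by a normal one with the same location and scale. This costs $\op(1)$ in total variation, since the degrees of freedom diverge. Average over the folds, and use that $\mathrm{Var}(\psi)$ is bounded away from zero and infinity. This gives the stated limit. Coverage follows from Lyapunov's central limit theorem for the $\psi_i$.
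\end{proof}

\section{Proofs of the preliminary lemmas}\label{sec:lemproofs}

\begin{proof}[Proof of Lemma~\ref{lem:diss}]
Let $\Psi(u,v)=u\log(u/v)-u+v$. This function is nonnegative and homogeneous of degree one. It also satisfies $\Psi(u,v)\ge\theta u-(e^\theta-1)v$ for every real $\theta$. With $\nu'=\nu P$, reversibility gives
\[
\KL(\nu\|\pi)-\KL(\nu'\|\pi)=\sum_{S,S'}\Psi\{\nu(S)P(S,S'),\ \nu'(S')P(S',S)\}.
\]
Both $P$ and $P_0$ satisfy detailed balance, so $P_0(S,S')/P(S,S')$ is symmetric and at most one. Replacing $P$ by $P_0$ on the right thus cannot increase any term. Now apply the lower bound on $\Psi$ termwise.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
Put $\varepsilon_2=4\varepsilon_1/\kappa$ and $c_0=\min(b,\alpha)/2$. We require $\varepsilon_2\le\min(\varepsilon/2,\,bc_0/3)$, and we shrink $\varepsilon_1$ once more in Step 3.

{\bf Step 1: consequences of curvature.} The gradient at $\hb^{S^+}$ vanishes on $S^+$. So (C) gives $\|\hb^S-\hb^{S^+}\|^2\le2G/\kappa$ and $\|\hb^{\So}-\hb^{S^+}\|^2\le2N/\kappa$. Hence
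\begin{equation}\label{eq:coef}
\|\hb^S_F\|^2+\|\hb^{\So}_M\|^2\le\|\hb^S-\hb^{\So}\|^2\le4(G+N)/\kappa .
\end{equation}
By (D1), $G+N\le V+D$. Together with (D2), this yields
\begin{equation}\label{eq:M}
\Lambda|M|\le\varepsilon_2V+2D .
\end{equation}
The last assertion of the lemma follows.

For $j\in M$ and $l\in F$, put $\mathsf g_j=\kappa\{\partial_j\cL(\hb^S)\}^2/4$ and $\mathsf d_l=(\hb^S_l)^2/\kappa$. Start from $\hb^S$ and use the upper bound in (C), optimizing coordinate $j$, zeroing coordinate $l$, or both. This gives
\begin{equation}\label{eq:moves}
Q(S)-Q(S\cup j)\ge\mathsf g_j,\qquad Q(S\setminus l)-Q(S)\le\mathsf d_l,\qquad Q(S)-Q\{(S\cup j)\setminus l\}\ge\mathsf g_j-\mathsf d_l .
\end{equation}
The lower bound in (C), expanded at $\hb^S$, gives $G\le\|\nabla_M\cL(\hb^S)\|^2/(2\kappa)$. With \eqref{eq:coef}, we obtain
\begin{equation}\label{eq:sums}
\sum_{j\in M}\mathsf g_j\ge\kappa^2G/2,\qquad\sum_{l\in F}\mathsf d_l\le4(G+N)/\kappa^2 .
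\end{equation}

{\bf Step 2: entropy is comparable to the mean of $V$.} Compare both $S$ and $\So$ with $S^+$, using \eqref{eq:reg}. This gives
\[
\Lambda|F|-\Lambda|M|/b+bG-N\le U(S)-U(\So)\le V/b .
\]
By \eqref{eq:M}, the left side is at least
\[
c_0V+\{(1-\alpha)\Lambda|F|-N\}+2\Lambda|M|-6D/b .
\]
Sum over $F$ and $M$, using (D1) and $\sum_Me^{-2\Lambda|M|}\le e^{1/p}$. With $D'=7D/b+1/p$, we get
\[
\sum_Se^{c_0V(S)}\,\pi(S)/\pi(\So)\le e^{D'}.
\]
Hence $-\log\pi(\So)\le D'$ and $\log\E_\pi e^{c_0V}\le D'$. The entropy inequality and the bound $\KL(\nu\|\pi)\le-\E_\nu\log\pi(S)$ now give, for every $\nu$,
\begin{equation}\label{eq:equiv}
c_0\E_\nu V-D'\le\KL(\nu\|\pi)\le\E_\nu V/b+D' .
\end{equation}

{\bf Step 3: the forward term.} In Lemma~\ref{lem:diss}, take
\[
\theta(S,S')=\begin{cases}\alpha\Lambda/4,&(S,S')\text{ is a pruning pair},\\ \{U(S)-U(S')-2\Lambda\}_+,&S\to S'\text{ is an addition or a swap at the cap},\\0,&\text{otherwise}.\end{cases}
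\]
Whenever $\theta>0$, the move lowers $U$, so $P_0(S,S')=q(S,S')$. We claim that, for all $S$,
\begin{equation}\label{eq:fwd}
pI^+(S)\ge cV-CD.
\end{equation}
If $S$ is overfitted, then $V\le2\Lambda|F|$, and (D3) gives $pI^+(S)\ge a\alpha V/16$.

Otherwise $\varepsilon\Lambda|F|\le G+\Lambda|M|+D$. By \eqref{eq:M}, this implies $G\ge\varepsilon V/4-2D$. There are two cases.
\begin{itemize}
\item If $|S|<K$, use the additions of $j\in M$. By \eqref{eq:moves}, they have $\theta\ge b\,\mathsf g_j-3\Lambda/b$.
\item If $|S|=K$, use the swaps of $j\in M$ for $l\in F$. They have $\theta\ge b(\mathsf g_j-\mathsf d_l)-3\Lambda/b$; this is trivial when $\mathsf g_j\le\mathsf d_l$. Here $|F|\ge K/2$ and $|M|/|F|\le2\varepsilon_1$. So $pI^+(S)$ is at least $a/2$ times the average over $l\in F$ of $\sum_{j\in M}\theta$.
\end{itemize}
In both cases, \eqref{eq:sums} gives
\[
pI^+(S)\ge\frac a2\Big\{\frac{b\kappa^2}2G-\frac{8\varepsilon_1}{\kappa^2}(V+D)-\frac3b\Lambda|M|\Big\}.
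\]
Insert the lower bound on $G$ and \eqref{eq:M}. For $\varepsilon_1$ small enough, this proves \eqref{eq:fwd}.

{\bf Step 4: the backward term.} For an addition or a swap with $\theta>0$, we have $P_0(S',S)e^{\theta(S,S')}=q(S',S)e^{-2\Lambda}$. Also $\sum_Sq(S',S)\le2$. For a pruning pair, $P_0(S',S)\le p^{-1}e^{Q(S')-Q(S)-\Lambda}$. By (D3) and $\Lambda\ge\log p\ge1$,
\begin{equation}\label{eq:bwd}
pI^-(S')\le2/p+(1+|S'\setminus\So|)e^{-\alpha\Lambda/4}\le3p^{-\alpha/4}\{1+V(S')\}.
\end{equation}

{\bf Step 5: the recursion.} Let $H_r=\KL(\nu_r\|\pi)$, which is nonincreasing in $r$. By Lemma~\ref{lem:diss}, \eqref{eq:fwd} and \eqref{eq:bwd},
\[
p(H_r-H_{r+1})\ge c\,\E_{\nu_r}V-CD-3p^{-\alpha/4}(1+\E_{\nu_{r+1}}V).
\]
By \eqref{eq:equiv}, we have $\E_{\nu_r}V\ge b(H_r-D')$ and $\E_{\nu_{r+1}}V\le(H_r+D')/c_0$. For large $p$, it follows that
\[
H_{r+1}\le(1-c/p)H_r+C(D+p^{-\alpha/4})/p .
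\]
Finally, $V\le\cL(0)+K\Lambda$, which bounds $H_0$ through \eqref{eq:equiv}. Iterating bounds $H_r$, and \eqref{eq:equiv} then bounds $\E_{\nu_r}V$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:large}]
Inequalities \eqref{eq:moves} and \eqref{eq:sums} use only (C). For an overfitted $S$, we have $G+N\le2\varepsilon\Lambda|F|$, so $\sum_{l\in F}\mathsf d_l\le\Lambda|F|/4$. At least half of the indices therefore have $\mathsf d_l\le\Lambda/2$, and each of these gives a pruning pair. The sum in (D3) has at most $p$ terms, each at most $e^{-\Lambda/2}$. It is thus at most $e^{-\Lambda/4}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
{\bf Part (a).} For an independent standard normal vector $Z$ and $u>0$, we have $e^{u\|\Pi_F\xi\|^2/2}=\E_Ze^{\sqrt u\,\xi'\Pi_FZ}$. Take $u=(1-\delta)/\tau^2$ and integrate over $\xi$ first. This gives $\E e^{u\|\Pi_F\xi\|^2/2}\le\delta^{-|F|/2}$. Therefore
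\[
\E\sum_{F\ne\emptyset}p^{-(1+\delta)|F|}e^{u\|\Pi_F\xi\|^2/2}\le(1+\delta^{-1/2}p^{-1-\delta})^p-1\le Cp^{-\delta}.
\]
By Markov's inequality, the sum is at most $p^{-\delta/2}$ with probability at least $1-Cp^{-\delta/2}$. Every term is then at most one. Raising each term to the power $\tau^2(1+\delta)/(1-\delta)\ge1$ proves (a). In particular,
\begin{equation}\label{eq:crude}
\|\Pi_F\xi\|^2\le9\lambda|F|\qquad\text{for all }F.
\end{equation}

{\bf Part (b).} {\it Roadmap: a sum of $m$ signed $t$-statistics is linear in $\xi$. Its coefficient vector depends on all of $F$, but we show that it can be approximated at a description cost of only $m\log p+O(|F|)$.}

{\it Step 1: a nearly orthogonal subfamily.} Let $k=|F|$. Suppose $F_1\subseteq F$ has more than $k/4$ elements, each with $|\zeta_l(F)|>(1+2\delta)\sqrt{2\lambda}$. For $l\in F_1$, put $w_l=\mathrm{sign}(\zeta_l)\{(\Gamma_F^{-1})_{ll}\}^{-1/2}$, and let $u_l$ be $w_l$ times the $l$th column of $\Gamma_F^{-1}$, padded with zeros. Then
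\[
w_l^2\le1/\kappa,\qquad u_l'z=|\zeta_l|,\qquad\|\widetilde Xu_l\|=1,\qquad\Big\|\sum_{l\in F_1}\widetilde Xu_l\Big\|^2\le|F_1|/\kappa^2 .
\]
Let $\vartheta=\delta\kappa^2/8$ and $m=\lceil\vartheta k\rceil\le|F_1|$. Choose an $m$-subset $J$ of $F_1$ uniformly at random. If $m\ge2$, then $m\le2\vartheta k$, and
\[
\E_J\Big\|\sum_{l\in J}\widetilde Xu_l\Big\|^2\le m+\frac{m(m-1)}{(|F_1|-1)\kappa^2}\le m+\frac{m^2}{|F_1|\kappa^2}\le(1+\delta)m .
\]
The final bound is trivial if $m=1$. So there is an $m$-sparse $w$, supported in $F$ and with entries bounded by $\kappa^{-1/2}$, such that $u=\Gamma_F^{-1}w$ satisfies
\begin{equation}\label{eq:witness}
\|\widetilde Xu\|^2\le(1+\delta)m,\qquad u'z>(1+2\delta)m\sqrt{2\lambda}.
\end{equation}

{\it Step 2: a small net.} Fix $\varepsilon_3\in(0,1)$. For a mesh $\omega\in(0,1)$, let $[v]$ round each coordinate of $v$ toward zero to a multiple of $\omega$. Given any $F$ of size $k$ and any $w$ with the support and size just described, define $v_0=0$ and
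\[
v_{i+1}=\text{the restriction to $F$ of }\big[v_i+\kappa([w]-\Gamma v_i)\big].
\]
The eigenvalues of $I-\kappa\Gamma_F$ lie in $[0,1-\kappa^2]$. Hence
\[
\|v_{i+1}-u\|\le(1-\kappa^2)\|v_i-u\|+2\omega\sqrt k .
\]
Since $\|u\|\le\kappa^{-3/2}\sqrt k$, all iterates have norm at most $C\sqrt k$. We can choose $\omega$ and an integer $i_*$, depending only on $(\kappa,\varepsilon_3)$, so that $\|v_{i_*}-u\|\le\varepsilon_3\sqrt k$. Let $\mathcal V_k$ be the nonrandom set of all vectors $v_{i_*}$ obtained as $(F,w)$ varies.

There are at most $(Cp)^m$ choices of $[w]$. Given $[w]$ and $v_i$, the rounded vector in the recursion is determined {\it without knowledge of $F$}. Outside $F$, its $l$th coordinate is nonzero only if $\kappa|x_l'\widetilde Xv_i|\ge\omega$. Apply \eqref{eq:heavy} with $W=\widetilde Xv_iv_i'\widetilde X'$, whose trace is at most $Ck$. For $L$ large, it shows that the rounded vector has at most $Ck$ nonzero coordinates. Restricting to $F$ selects a subset of them, which can be done in at most $2^{Ck}$ ways. As $i_*$ is a constant and $k\le m/\vartheta$,
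\[
|\mathcal V_k|\le p^me^{Cm}.
\]

{\it Step 3: the union bound.} For a fixed $v$, the variable $v'z$ has variance proxy $\tau^2\|\widetilde Xv\|^2$. Each value of $m$ arises from at most $1+1/\vartheta$ values of $k$. For large $p$, outside an event of probability at most $C\sum_{m\ge1}e^{Cm}p^{-\delta m}\le Cp^{-\delta/2}$, we therefore have
\[
v'z\le\|\widetilde Xv\|\sqrt{2(1+\delta)m\lambda}\qquad\text{for all }k\le K\text{ and }v\in\mathcal V_k .
\]
Let $u$ satisfy \eqref{eq:witness}, and let $v\in\mathcal V_k$ be its approximation. Both are supported on $F$. So $\|\widetilde X(u-v)\|\le\varepsilon_3\sqrt{k/\kappa}$, and $(u-v)'z\le\|\widetilde X(u-v)\|\,\|\Pi_F\xi\|$. By \eqref{eq:crude} and $k\le m/\vartheta$,
\[
u'z\le\Big\{\sqrt{(1+\delta)m}+\varepsilon_3\sqrt{k/\kappa}\Big\}\sqrt{2(1+\delta)m\lambda}+3\varepsilon_3k\sqrt{\lambda/\kappa}\le\Big(1+\delta+\frac{4\varepsilon_3}{\vartheta\sqrt\kappa}\Big)m\sqrt{2\lambda}.
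\]
With $\varepsilon_3=\delta\vartheta\sqrt\kappa/4$, this contradicts \eqref{eq:witness}. Hence no such $F_1$ exists.
\end{proof}

\end{document}
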